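# The Precision Limit of Over-the-Air Computation of Gaussian Updates with Standard QAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-bit over-the-air computation (M-AirComp) lets $K$ devices aggregate model updates with unmodified QAM transmitters, using one $M$-level real symbol per update entry. We determine how far coding can improve its precision. For independent Gaussian updates and noiseless superposition, the least normalized mean squared error over all block lengths, encoders and decoders is
$$\Theta\big(\min\{\log M,\ \log\log K\}/M^2\big).$$
Both bounds improve on the previous ones by unbounded factors. As $K$ and $M$ grow, they agree to within 1.53 dB, and we find the exact leading constant in two regimes. In particular, uniform scalar quantization is asymptotically optimal among all codes when $M\to\infty$ and $K\ge e^{M^2}$. It is not order-optimal when $\log\log K=o(\log M)$. The lower bounds also hold with receiver noise and truncated channel inversion.

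## I. Introduction

In federated learning, the server needs only the sum of the devices' updates. Over-the-air computation (AirComp) obtains that sum from the superposition of simultaneous transmissions, so its use of spectrum does not grow with the number of devices. Li et al. [1] proposed M-AirComp to make this compatible with commercial radios. Each entry is quantized uniformly to $M$ levels, and two entries are sent as one symbol of square $M^2$-QAM. The quantization error then enters their bounds on training rounds and energy.

With the modulator and the bandwidth fixed, the code is what remains to be improved. On Gaussian entries, the best uniform quantizer has error about $\frac43M^{-2}\ln M$. A single device could reach $M^{-2}$ by vector quantization. However, the channel adds the transmitted labels, and a sum of vector-quantizer labels generally does not determine the sum of the vectors. We ask how much of the gap can be recovered.

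Let $D^*(K,M)$ be the least normalized error for independent standard Gaussian updates, with one symbol per entry and no channel noise. Put
$$L=\min\{2\ln M,\ \ln\ln K\}.$$
Our contributions are the following, with asymptotics as $L\to\infty$.

- We construct codes showing that $M^2D^*\le(\frac23+o(1))L$. The constant improves to $\frac4{\pi e}$ when $M$ is sufficiently large in terms of $K$.
- We prove that $M^2D^*\ge(\frac4{\pi e}-o(1))L$. The constant improves to $\frac23$ when $\ln\ln M=o(\ln\ln K)$. Each constant is therefore attained in some regime.
- We deduce that a server with an affine decoder, as in [1], has error at least $(\frac43-o(1))M^{-2}\ln M$ as $M\to\infty$. This holds for every $K$ and all encoders.

Section II gives the model. Section III presents the codes, and Section IV the lower bounds. Section V compares the results with earlier schemes, Section VI discusses related works, and Section VII concludes.

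## II. Preliminaries of M-AirComp

### A. System Model

Device $k\in\{1,\dots,K\}$ holds $X_k\sim\mathcal N(0,\mathrm{Id}_d)$, independently of the others. It sends
$$S_k=f_k(X_k)\in\{0,\dots,M-1\}^d .$$
After centering and scaling, these are the in-phase and quadrature amplitudes of $d/2$ QAM symbols. The server observes only $Y=\sum_kS_k$ and estimates $T=\sum_kX_k$ by $\phi(Y)$. The distortion is
$$D=\frac1{Kd}\,\mathbb E|T-\phi(Y)|^2 .$$
It plays the role of the relative quantization variance $q$ in [1]. We define $D^*(K,M)$ as the infimum of $D$ over $d$ and all measurable $f_1,\dots,f_K,\phi$.

Randomness that is independent of the updates cannot help, because its best realization can be fixed. For the same reason, lower bounds on $D^*$ hold on the channel of [1] at every noise level and transmission probability. Indeed, reveal the fading and the noise to all parties. Under truncated channel inversion, a silenced entry is then an entry of $S_k$ fixed at zero.

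### B. Notation and Standard Facts

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The vectors $Z,Z'$ are standard Gaussian and independent of everything else. Unless stated otherwise, $o(\cdot)$ refers to $L\to\infty$, uniformly in $d$ and in the code.

For a square-integrable $P\in\mathbb R^n$, put
$$I_P(r)=I(P;P+\sqrt rZ),\qquad \Lambda_P(r)=\tfrac1r\,\mathbb E\,\mathrm{Cov}(P\mid P+\sqrt rZ).$$
Then $0\preceq\Lambda_P(r)\preceq\mathrm{Id}$. We use the following facts, the last two also conditionally.

- **(F1)** If a standard Gaussian $X\in\mathbb R^n$ can be estimated from $V$ with mean squared error $nm$, then $I(X;V)\ge\frac n2\ln\frac1m$. In particular, $\mathbb E|\mathbb E[X\mid V]|^2\le2I(X;V)$.
- **(F2)** $I_P(r)\le\frac n2\ln\big(1+\frac{\mathbb E|P|^2}{nr}\big)\le\frac{\mathbb E|P|^2}{2r}$.
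- **(F3)** $I_P(r)=\frac12\int_r^\infty\operatorname{tr}\Lambda_P(u)\,\frac{du}u$. This is the I-MMSE formula [2].

For $\xi\sim\mathcal N(0,1)$ and $t>0$, we also have
$$\mathbb E(|\xi|-t)_+^2<2t^{-3}e^{-t^2/2}.\tag{1}$$
The best symmetric uniform quantizer of $\xi$ has error $(1+o(1))\frac{4\ln M}{3M^2}$ as $M\to\infty$ [3]. Its errors at different devices are independent and centered, so
$$M^2D^*(K,M)\le(\tfrac43+o(1))\ln M.\tag{2}$$

## III. The Design of Peak-Reduced M-AirComp

The logarithm in (2) arises because the $M$ levels must cover rare large entries. Each device will remove these peaks by subtracting a point of a low-dimensional lattice. It will then store that point in a checksum of its symbols. The checksum is additive, so the server can recover the sum of the subtracted points.

### A. Peak Reduction

Put $\delta=1/(\ln K\,\ln\ln K)$ and $t=\sqrt{2\ln(1/\delta)}$, so that $t^2\sim2\ln\ln K$.

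**Lemma 1 (Additive peak reduction).** *Let $K$ be large, and let $d$ be large in terms of $K$. There are a lattice $\mathcal V$ in a subspace of $\mathbb R^d$, a prime $p\le e^{2d/\ln\ln K}$, and a homomorphism $\psi:\mathcal V\to\mathbb Z_p$ with the following properties.*

1. *With probability tending to one as $d\to\infty$, some $v\in\mathcal V$ satisfies $|v|\le3\sqrt d$ and $\|X_k-v\|_\infty\le t+2$.*
2. *The map $\psi$ is injective on $\{v\in\mathcal V:|v|\le3K\sqrt d\}$.*

*Proof.* Let $m=\lceil\delta d\rceil$. By the Garnaev–Gluskin theorem [4], there is an $m$-dimensional subspace $F$ such that
$$\operatorname{dist}_\infty(z,F)\le C|z|\sqrt{\ln(ed/m)/m}\quad\text{for all }z\in\mathbb R^d,$$
where $C$ is absolute. Let $z$ be the part of $X_k$ removed by clipping each entry to $[-t,t]$. By (1), $|z|^2\le2\delta d/t^3$ with probability tending to one. On this event, $\operatorname{dist}_\infty(z,F)=O(t^{-1/2})\le\frac12$.

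We choose $\mathcal V$ by Rogers' greedy argument [5], with distances measured in $\ell_\infty$. Start with a full-rank lattice in $F$ of minimum distance at least 1. While some point of $\frac13\mathcal V$ is at distance at least 1 from $\mathcal V$, adjoin it. Each step keeps the minimum distance at least 1 and divides the covolume by 3, so the process stops. The covering radius is then at most $1+\frac13+\frac19+\dots=\frac32$. Hence some $v\in\mathcal V$ has $\|z-v\|_\infty\le2$, which gives property 1.

By Vaaler's theorem [6], $F\cap[-\frac12,\frac12]^d$ has $m$-dimensional volume at least 1. Its translates by $\mathcal V$ have disjoint interiors. The number of lattice points with $|v|\le6K\sqrt d$ is therefore at most
$$\big(7K\sqrt{2\pi ed/m}\big)^m\le(30K/\sqrt\delta)^m=:A.$$
Take a prime $p\in(A,2A]$. It satisfies the stated bound. No nonzero $v$ in this ball belongs to $p\mathcal V$, since the ball would then contain the $p$ lattice points $v/p,2v/p,\dots,v$. A uniformly random homomorphism thus vanishes at each such $v$ with probability $1/p$. Some $\psi$ vanishes at none of them, which gives property 2. ∎

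### B. Code Design

Fix a lattice $\mathcal L_0\subset\mathbb R^{n_0}$ of covolume 1. Let $G$ be the second moment per coordinate of its Voronoi cell. Constants denoted $C_0$ depend only on $\mathcal L_0$. Put $n_1=\lfloor\ln\ln K\rfloor$, take $d$ divisible by $n_0n_1$, and set $\mathcal L=\mathcal L_0^{d/n_0}$.

Label the product basis of $\mathcal L$ as $a_{l,i}$, where $0\le l<d/n_1$ and $0\le i<n_1$. Define the checksum homomorphism $\chi:\mathcal L\to\mathbb Z_p$ by $\chi(a_{l,i})=i\,n_1^{\,l}$. For large $K$ we have $n_1^{d/n_1}\ge p$. Expansion in base $n_1$ then shows that every residue equals $\chi(c)$ for a sum $c$ of $d/n_1$ distinct basis vectors. Such a vector has $|c|^2\le C_0d/n_1$ and $\|c\|_\infty\le C_0$.

Given a step size $\Delta$, device $k$ proceeds as follows.

1. It finds $v_k$ as in Lemma 1 and puts $x_k=X_k-v_k$. If there is no such point, it puts $v_k=x_k=0$.
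2. It rounds $x_k/\Delta+U_k$ to the nearest point of $\mathcal L$. The dither $U_k$ is uniform on the Voronoi cell and is known to the server.
3. It adds a vector $c$ as above, chosen so that the result $\lambda_k$ has $\chi(\lambda_k)=\psi(v_k)$.

Suppose that the server learns $\sum_k\lambda_k$. The checksum of this sum is $\psi(\sum_kv_k)$, which determines $\sum_kv_k$. The server can therefore form the sum of the estimates $v_k+\Delta(\lambda_k-U_k)$.

Each estimate has root mean squared error at most $\Delta\sqrt d\,(\sqrt G+\sqrt{C_0/n_1})$, apart from a failure term that is $o(\sqrt d)$ as $d\to\infty$. Fix the best dithers and let the server subtract the mean error. The remaining errors are independent and centered. Hence
$$\limsup_{d\to\infty}D\le\Delta^2\big(\sqrt G+\sqrt{C_0/n_1}\big)^2,\qquad\|\lambda_k\|_\infty\le\frac{t+2}\Delta+C_0.\tag{3}$$

If $\mathcal L_0=\mathbb Z$, the device can send a shifted copy of $\lambda_k$. Other lattices need the following conversion.

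**Lemma 2 (Sending a lattice through integer symbols).** *Let $\mathcal L_1\subset\mathbb R^n$ have covolume $2K$, and let $\eta>0$. There are a map $\sigma:\mathcal L_1\to\mathbb Z^n$ and a constant $C$ such that $\|\sigma(\lambda)\|_\infty\le(1+\eta)\|\lambda\|_\infty+C$, and such that $\sum_{k=1}^K\sigma(\lambda_k)$ determines $\sum_{k=1}^K\lambda_k$.*

*Proof.* Write $\mathcal L_1=A\mathbb Z^n$. Choose $\theta\in\mathbb R^n$ with $1,\theta_1,\dots,\theta_n$ rationally independent, and put $F_0=\binom{\mathrm{Id}}{\theta^{\mathsf T}}$. Dani and Raghavan [7] proved that an $n$-frame in $\mathbb R^{n+1}$ whose span contains no nonzero rational vector has a dense $SL_{n+1}(\mathbb Z)$-orbit. So there is $\Gamma\in SL_{n+1}(\mathbb Z)$ for which the top block $A'$ of $\Gamma F_0$ is as close to $A^{-1}$ as we wish. In particular, we may assume $0<|\det A'|<1/K$.

For $\lambda=Az$ and $z'\in\mathbb Z$, put $(s,s')=\Gamma^{-1}(z,z')$ and
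$$y=s'-\langle\theta,s\rangle=\det[F_0,(s,s')]=\det[\Gamma F_0,(z,z')].$$
Increasing $z'$ by one changes $y$ by $\det A'$. Choose $z'$ so that $|y|<1/(2K)$, and set $\sigma(\lambda)=s$.

Since $(s,s')=F_0s+ye_{n+1}$, we have $z=A's+O(1)$. Thus $s=(AA')^{-1}\lambda+O(1)$, which gives the norm bound. Finally, $\sum_ks'_k$ is the integer nearest to $\langle\theta,\sum_ks_k\rangle$. Applying $\Gamma$ recovers $\sum_kz_k$. ∎

**Theorem 1.** *As $L\to\infty$, we have $M^2D^*(K,M)\le(\frac23+o(1))L$. Moreover, there is a function $M_0(K)$ such that, as $K\to\infty$ with $M\ge M_0(K)$,*
$$M^2D^*(K,M)\le\big(\tfrac4{\pi e}+o(1)\big)\ln\ln K.$$

*Proof.* Take $\mathcal L_0=\mathbb Z$, so that $G=1/12$. By (3), a shift of $\lambda_k$ fits the alphabet with $\Delta=(2+o(1))t/M$. This gives $M^2D^*\le(\frac23+o(1))\ln\ln K$. Together with (2), it proves the first claim.

For general $\mathcal L_0$ and $\eta>0$, choose a multiple $n$ of $n_0$ with $(2K)^{1/n}\le1+\eta$, and let $n$ divide $d$. Apply Lemma 2 to $(2K)^{1/n}\mathcal L_0^{n/n_0}$ on each block of length $n$. The resulting integers have magnitude at most $(1+\eta)^2(t+2)/\Delta+C$, where $C$ does not depend on $M$ or $d$. Therefore
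$$\limsup_{M\to\infty}M^2D^*(K,M)\le4(t+2)^2\big(\sqrt G+\sqrt{C_0/n_1}\big)^2 .$$
As $K\to\infty$, the right side is $(8G+o(1))\ln\ln K$. There are lattices with $G$ arbitrarily close to $1/(2\pi e)$ [8], so the second claim follows. ∎

## IV. The Precision Limit: Formulation and Lower Bounds

### A. Restriction to Groups of Devices

Fix a code. We may assume that $\phi(Y)=\mathbb E[T\mid Y]$. Define
$$s_k=\frac{S_k-\mathbb ES_k}M,\qquad g_k=\mathbb E[\phi(Y)\mid X_k],\qquad P_k=(s_k,g_k),\qquad D_k=\tfrac1d\mathbb E|X_k-g_k|^2 .$$
The vector $g_k$ is a function of $S_k$. For a set $J$ of devices, let $T_J,Y_J,g_J,P_J$ be the sums over $J$ of $X_k,S_k,g_k,P_k$, respectively. Put $\mathbf X_J=(X_k)_{k\in J}$ and $\phi_J=\mathbb E[\phi(Y)\mid\mathbf X_J]$. Then $\phi_J$ is a function of $Y_J$. The symbol $\operatorname{av}$ denotes an average over auxiliary choices, such as $k$ and $J$.

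**Lemma 3 (Small groups).** *For a uniform device $k$ and a uniform set $J$ of size $j$,*
$$\operatorname{av}D_k\le D,\qquad\operatorname{av}\mathbb E|P_k|^2\le2d,$$
$$\operatorname{av}\mathbb E|T_J-\phi_J|^2\le jdD,\qquad\operatorname{av}\mathbb E|g_J-\phi_J|^2\le j^2dD/K.$$

*Proof.* Take the orthogonal Hoeffding decomposition $T-\phi(Y)=\sum_{A\ne\emptyset}\varepsilon_A$. Then $\varepsilon_{\{k\}}=X_k-g_k$ and $T_J-\phi_J=\sum_{A\subseteq J}\varepsilon_A$. The terms with $|A|\ge2$ in this sum add up to $g_J-\phi_J$. Three of the claims follow from $\Pr(A\subseteq J)\le(j/K)^{|A|}$. The remaining one follows from $\mathbb E|s_k|^2\le d/4$ and $\sum_k\mathbb E|g_k|^2\le\mathbb E|\phi(Y)|^2\le Kd$. ∎

In particular, $D^*$ is nondecreasing in $K$, and (F1) gives $D^*\ge M^{-2}$.

### B. Two Dimension-Free Inequalities

The first inequality says that if adding an independent vector hardly changes $\operatorname{tr}\Lambda$, then $\Lambda$ is nearly a projection. We use it to find linear structure in an arbitrary code.

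**Lemma 4 (Near-projection).** *Let $P,P'\in\mathbb R^n$ be independent and square-integrable. Put $\Lambda=\Lambda_P(r)$, $\Lambda'=\Lambda_{P'}(r)$, and*
$$\delta_i=2\operatorname{tr}\Lambda_{P+P'}(ir)-\operatorname{tr}\Lambda-\operatorname{tr}\Lambda'\qquad(i=1,2).$$
*Then*
$$\operatorname{tr}(\Lambda-\Lambda^2)+\operatorname{tr}(\Lambda'-\Lambda'^2)\le2\delta_1+2\delta_2 .$$

*Proof.* Rescale so that $r=1$. Let $f(P,Z)=\mathbb E[Z\mid P+Z]$ and $Q=\mathrm{Id}-\Lambda$. Then $\mathbb Ef=0$ and $\mathbb Eff^{\mathsf T}=\mathbb EfZ^{\mathsf T}=Q$. Expand $f=\sum_\nu c_\nu(P)h_\nu(Z)$ in orthonormal Hermite polynomials. We get
$$\operatorname{tr}(\Lambda-\Lambda^2)=\mathbb E|f-QZ|^2=\mathbb E|c_0|^2+\sum_{|\nu|=1}\mathbb E|c_\nu-\mathbb Ec_\nu|^2+\sum_{|\nu|\ge2}\mathbb E|c_\nu|^2 .\tag{4}$$
Define $f'$ and $c'_\nu$ from $P'$ in the same way.

First use the same noise twice. The vector $\mathbb E[Z\mid P+P'+Z]$ is a conditional expectation of both $f(P,Z)$ and $f'(P',Z)$. By Pythagoras, its two mean squared distances from them add up to $\delta_1$. Since $c_0$ and $c_0'$ are independent and centered,
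$$\mathbb E|c_0|^2+\mathbb E|c'_0|^2\le\mathbb E|f(P,Z)-f'(P',Z)|^2\le2\delta_1 .$$

Next use independent noises. The vector $\mathbb E[Z+Z'\mid P+P'+Z+Z']$ is a conditional expectation of $f(P,Z)+f'(P',Z')$, at mean squared distance $\delta_2$ from it. It is a function of $(P,P',Z+Z')$. Projecting onto all such functions, and using
$$\mathbb E[h_\nu(Z)\mid Z+Z']=2^{-|\nu|/2}h_\nu\big((Z+Z')/\sqrt2\big),$$
we obtain
$$\delta_2\ge\sum_{|\nu|\ge1}\mathbb E\big(|c_\nu|^2+|c'_\nu|^2-2^{-|\nu|}|c_\nu+c'_\nu|^2\big).$$
A term with $|\nu|=1$ equals $\frac12\mathbb E|c_\nu-c'_\nu|^2$, which is at least half the sum of the two variances. A term with $|\nu|\ge2$ is at least $\frac12\mathbb E(|c_\nu|^2+|c'_\nu|^2)$. Comparison with (4) finishes the proof. ∎

The second inequality supplies the constant $1/12$.

**Lemma 5 (Second moment of a uniform residue).** *Let $B$ be a matrix with rows $b_1,\dots,b_n$. If $\zeta$ is a random vector and $B\zeta\bmod\mathbb Z^n$ is uniform, then*
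$$\mathbb E|\zeta|^2\ge\frac1{12}\sum_{i=1}^n\frac1{|b_i|^2}\ge\frac{n^2}{12\|B\|_F^2}.$$

*Proof.* On $\mathbb R/\mathbb Z$, the squared quadratic Wasserstein distance from a law $\nu$ to the uniform law equals $\sum_{m\ne0}|\hat\nu(m)|^2/(2\pi m)^2$ [9].

We need a version on $\mathbb R^n/\mathbb Z^n$. Let $c$ be a real multiple of an integer vector. Consider pairs $(\Xi,y)$ such that $\Xi\sim\nu$, $y$ is real, and $\Xi+yc$ is uniform. If such a pair exists, then the minimum of $\mathbb Ey^2$ over these pairs is attained and equals
$$\mathcal E_c(\nu)=\sum_{m\in\mathbb Z^n:\ \langle m,c\rangle\ne0}\frac{|\hat\nu(m)|^2}{(2\pi\langle m,c\rangle)^2}.\tag{5}$$
This is trivial for $c=0$. Otherwise, a change of coordinates in $GL_n(\mathbb Z)$ makes $c$ parallel to the first axis. The other coordinates of $\Xi$ are then already uniform. Conditioning on them, and applying the circle formula and Parseval's identity, gives (5).

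We may assume that $\mathbb E|\zeta|^2<\infty$. The matrix $B$ has rank $n$, and we may also assume that it is rational. Indeed, for a rational $\tilde B$ near $B$, replace $\zeta$ by $\tilde B^+B\zeta$, where $\tilde B^+$ is the pseudoinverse. Then let $\tilde B\to B$ and use $|B^+B\zeta|\le|\zeta|$.

Put $u=b_1/|b_1|$ and write $\zeta=\zeta^\perp+yu$ with $\zeta^\perp\perp u$. Let $c=Bu=(|b_1|,c')$, and let $\nu$ be the law of $B\zeta^\perp\bmod\mathbb Z^n$. Its first coordinate is zero. Let $\nu'$ be the law of its other coordinates. Keeping only the frequencies $(m_1,0)$ and $(0,m')$ in (5) gives
$$\mathbb Ey^2\ge\mathcal E_c(\nu)\ge\frac1{12|b_1|^2}+\mathcal E_{c'}(\nu').$$
Choose $y'$ attaining $\mathcal E_{c'}(\nu')$, and put $\zeta'=\zeta^\perp+y'u$. Then $\zeta'$ satisfies the hypothesis for $b_2,\dots,b_n$, and $\mathbb E|\zeta|^2\ge\frac1{12|b_1|^2}+\mathbb E|\zeta'|^2$. Induction gives the first inequality, and Cauchy–Schwarz gives the second. ∎

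### C. Impacts of $K$ and $M$ on Precision

**Theorem 2.** *Let $L\to\infty$.*

*(i) $M^2D^*(K,M)\ge\big(\frac4{\pi e}-o(1)\big)L$.*

*(ii) If also $\ln\ln M=o(\ln\ln K)$, then $M^2D^*(K,M)\ge\big(\frac23-o(1)\big)L$.*

*Proof.* See the Appendix. ∎

The argument runs as follows. Doubling a group of devices adds, on average, only about $\frac d2\ln2$ to the entropy of its channel output. Describing the sum uses almost all of this entropy, which forces a typical encoder to be nearly linear. The encoder is also bounded, so its slope is at most about $M/\sqrt{8L}$. An entropy count converts this slope into (i), and Lemma 5 converts it into (ii).

**Corollary 1.** *For all $M\ge2$ and $K\ge16$, $D^*(K,M)=\Theta(L/M^2)$ with absolute constants. Moreover, as $L\to\infty$,*
$$M^2D^*(K,M)\sim\begin{cases}\frac23L&\text{if }\ln\ln M=o(\ln\ln K),\\[2pt]\frac4{\pi e}L&\text{if }M\ge M_0(K).\end{cases}$$

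*Proof.* Enlarge $M_0$ so that $L=\ln\ln K$ in the second case. For large $L$, combine Theorems 1 and 2. For bounded $L$, the lower bound is $D^*\ge M^{-2}$. The upper bound follows from $D^*\le1$ if $M$ is bounded, and from monotonicity in $K$ and Theorem 1 if $K$ is bounded. ∎

**Corollary 2.** *Every code with an affine decoder has $D\ge(1-o(1))\frac{4\ln M}{3M^2}$ as $M\to\infty$, uniformly in $K\ge1$ and $d$.*

*Proof.* If $\phi(Y)=AY+c$, then $KdD\ge\sum_k\operatorname{tr}\mathrm{Cov}(X_k-AS_k)$. Give the best of the $K$ encoders to $\lceil e^{M^2}\rceil$ devices and recenter the decoder. The distortion does not increase, and Theorem 2(ii) applies with $L=2\ln M$. ∎

## V. Performance Evaluation

The comparison is analytic. All rows except the first use one real symbol per entry in total.

| Scheme or limit | Leading behavior of $M^2D$ |
|---|---|
| Separate links with vector quantization ($K$ times the spectrum) | $1$ |
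| Modular sums with nested lattices [11], [12] | order $K$ |
| Uniform quantization as in [1], optimally tuned [3] | $\frac43\ln M$ |
| Best code with an affine decoder | $\frac43\ln M$ |
| Best code, any $K,M\to\infty$ | between $\frac4{\pi e}L$ and $\frac23L$ |
| Best code, $\ln\ln M=o(\ln\ln K)$ | $\frac23L$ |
| Best code, $M\ge M_0(K)$ | $\frac4{\pi e}\ln\ln K$ |

For $M=2^b$, an affine decoder loses $\frac12\log_2b+O(1)$ bits of precision relative to separate links. The best code loses $\frac12\log_2\min\{b,\ln\ln K\}+O(1)$ bits. The two constants in the table differ by the factor $\pi e/6$, or 1.53 dB.

These statements are asymptotic and give no useful numerical bound for a small constellation such as 16-QAM. The codes of Section III use long blocks and exact reception of $Y$. We do not claim that they are practical.

## VI. Related Works

Digital AirComp schemes include one-bit aggregation [13], M-AirComp [1], SumComp [14] and MD-AirComp+ [15]. These works analyze particular quantizers and constellation maps. Razavikia [16] proves that exact recovery of certain functions from one channel use forces continuous encoders to have an affine structure. Theorem 2 needs an approximate statement of this kind, for discontinuous encoders and uniformly in the block length.

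Recovering a sum through a linear checksum goes back to Körner and Marton [10]. Nazer and Gastpar [11] and Krithivasan and Pradhan [12] developed lattice versions. Applied to every entry, this method costs about $\frac12\log_2K$ bits per entry. We apply it in only about $d/(\ln K\ln\ln K)$ dimensions. The peak reduction is related to quantization with Kashin representations [17], and the sparse checksum adjustment is the matrix embedding of steganography [18]. To our knowledge, the best earlier bounds for the present model were $M^{-2}\le D^*\le O(\min\{\log M,K\}/M^2)$.

Our search for a scale at which repeated sums fill a subspace follows Hochman's inverse theorem for entropy [19], whose constants depend on the dimension. Lemma 4 adapts Brown's Hermite argument for the central limit theorem [20]. For a single row, Lemma 5 is the directional variance bound recorded by Milman [21]. We need it to add over rows that are not orthogonal, which we obtain from the circle formula in [9].

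## VII. Conclusion

For independent Gaussian updates sent with one $M$-level symbol per entry, the optimal noiseless aggregation error has order $\min\{\log M,\log\log K\}/M^2$. At high precision, tuned uniform quantization is asymptotically optimal for affine decoders, and for all decoders once $K\ge e^{M^2}$. The exact constant between the two regimes of Corollary 1 remains open, as do other bandwidth ratios and correlated updates.

## Appendix: Proof of Theorem 2

We may assume that $D\le L/M^2$, and we take $L$ large throughout. Put
$$\epsilon=Le^{-L},\qquad\ell=\lfloor\tfrac18\log_2K\rfloor,\qquad\alpha=\begin{cases}L^{-10}&\text{for (i)},\\(2\ln M)^{-10}&\text{for (ii)}.\end{cases}$$
Then $D\le\epsilon$, $L/\ell=O(\epsilon)$ and $1/\epsilon\le\ln K$. In both cases, $\alpha\le L^{-10}$ and $\ln(1/\alpha)=o(L)$.

Unless stated otherwise, $\operatorname{av}$ refers to the following choices.

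- The group size is $j=2^a$, with $a$ uniform in $\{3\ell,\dots,4\ell-1\}$.
- The sets $J,J'$ are uniform disjoint sets of $j$ devices, and $k$ is uniform in $J$.
- The noise variance is $\tau=2^b$, with $b$ independent and uniform in the real interval $[\ell,2\ell]$.

Note that $(2j)^2\le K$. We abbreviate $I_{P_J}$, $\Lambda_{P_J}$ and $\Lambda_{P_k}$ to $I_J$, $\Lambda_J$ and $\Lambda_k$.

### A. Entropy Gained by Doubling a Group

Let $H_a$ be the average of $H(Y_J)$ over sets of size $2^a$. For each fixed $a<4\ell$, the increment $H_{a+1}-H_a$ is the average of $I(\mathbf X_J;Y_{J\cup J'})$ over disjoint sets of that size. Write
$$T_J-\tfrac12\phi_{J\cup J'}=\tfrac12(T_J-T_{J'})+\tfrac12(T_{J\cup J'}-\phi_{J\cup J'}).$$
The cross term in the square changes sign when $J$ and $J'$ are exchanged. Lemma 3 therefore gives, at each fixed size $j$,
$$\operatorname{av}\tfrac1{jd}\,\mathbb E\big|T_J-\tfrac12\phi_{J\cup J'}\big|^2\le\tfrac12(1+D).\tag{6}$$
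By (F1) and Jensen's inequality, every increment is at least $\frac d2(\ln2-D)$. Likewise, $H_0\ge\frac d2\ln(1/D)\ge\frac d2\ln(M^2/L)$.

An integer-valued variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$. Hence $H_{4\ell}\le\frac d2\ln(5\cdot2^{4\ell}M^2)$. Subtracting $H_0$ and the first $3\ell$ increments gives
$$\operatorname{av}I(\mathbf X_J;Y_{J\cup J'})\le\frac d2\Big(\ln2+3D+\frac{\ln(5L)}\ell\Big)=\frac d2\ln2+O(\epsilon d).\tag{7}$$

### B. Bounding the Slope of the Encoders

Let $B_J=\frac1j\sum_{m\in J}\mathbb E[s_mX_m^{\mathsf T}]$. By Bessel's inequality, its rows $b_i$ have norm at most $\frac12$.

Apply Gram–Schmidt to these rows, always choosing next a row farthest from the current span. After relabeling the symbol coordinates, we obtain an orthonormal basis $u_1,\dots,u_d$ and nonincreasing numbers $\beta_i=\langle b_i,u_i\rangle\ge0$.

For $\xi\sim\mathcal N(0,1)$, define $p$, $t$ and $\beta$ by
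$$p=\epsilon/\alpha^4=\Pr(|\xi|>t),\qquad\beta=(\tfrac12+\alpha)/t .$$
Then $t^2\sim2L$ and $\beta^2\sim1/(8L)$. Let $n_J$ be the number of indices with $\beta_i\ge\beta$. Every row of $B_J$ is within distance $\beta$ of the span of $u_1,\dots,u_{n_J}$. We claim that
$$\operatorname{av}n_J=O(\alpha^2d).\tag{8}$$

Put $v(\xi)=\operatorname{sgn}(\xi)\mathbf 1\{|\xi|>t\}$ and $c=\mathbb E[\xi v(\xi)]$. Then $c\ge tp$ and $c^2=o(p)$. The function
$$w(\xi)=\frac{c\xi-v(\xi)}{\sqrt{p-c^2}}$$
is centered, has variance 1, is uncorrelated with $\xi$, and has fourth moment $O(1/p)$.

Write $\xi_{m,i}=\langle u_i,X_m\rangle$. The coordinate $s_{m,i}$ lies in an interval of length 1, so $\mathbb E[s_{m,i}v(\xi_{m,i})]\le p/2$. For $i\le n_J$, it follows that
$$\frac1j\sum_{m\in J}\mathbb E[s_{m,i}w(\xi_{m,i})]\ge\frac{tp\beta-p/2}{\sqrt p}=\frac{\sqrt\epsilon}\alpha.\tag{9}$$

The planar vectors $A_i=j^{-1/2}\sum_{m\in J}(\xi_{m,i},w(\xi_{m,i}))$ are independent over $i$. By [22], a normalized sum of $j$ i.i.d. centered planar vectors with identity covariance and fourth moment $\kappa$ is within quadratic Wasserstein distance $O(\sqrt{\kappa/j})$ of the standard Gaussian. Here this distance is at most $\epsilon$, because $j\ge2^{3\ell}$ and $1/p\le1/\epsilon\le\ln K$.

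Using independent randomness, we can thus generate from each $A_i$ a standard Gaussian pair $(\Gamma_i,\Gamma'_i)$ within $\epsilon$ of it in root mean square. These $2d$ Gaussian variables are independent, so
$$I(\mathbf X_J;Y_{J\cup J'})\ge I(\Gamma_1,\dots,\Gamma_d;Y_{J\cup J'})+\sum_{i\le n_J}I(\Gamma'_i;Y_{J\cup J'}).$$
By (6) and (F1), the first term has average at least $\frac d2\ln2-O(\epsilon d)$.

For $i\le n_J$, the $i$th coordinate of $Y_{J\cup J'}/(M\sqrt j)$ has variance at most 1. By (9), its covariance with $\Gamma'_i$ is at least $\sqrt\epsilon/\alpha-\epsilon$. By (F1), each term of the sum is then at least $\epsilon/(4\alpha^2)$. Comparison with (7) proves (8).

### C. Locating a Common Linear Relation

Put $\Lambda=\Lambda_J(\tau)$ and $Q=\mathrm{Id}_{2d}-\Lambda$. We first show that
$$\operatorname{av}\operatorname{tr}\Lambda\le d+O(\epsilon d),\qquad\operatorname{av}\operatorname{tr}(Q\Lambda)=O(\epsilon d).\tag{10}$$

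The entropy power inequality gives $I_{J\cup J'}(2r)\ge\frac12(I_J(r)+I_{J'}(r))$. For $r\ge1$, therefore,
$$\begin{aligned}\operatorname{av}[I_J(r)-I_J(2r)]&\le\operatorname{av}[I_{J\cup J'}(2r)-I_{J'}(2r)]\\&=\operatorname{av}I(\mathbf X_J;P_{J\cup J'}+\sqrt{2r}Z)\\&\le\operatorname{av}\Big[I(\mathbf X_J;Y_{J\cup J'})+\tfrac1{4r}\mathbb E|g_{J\cup J'}-\phi_{J\cup J'}|^2\Big]\\&\le\tfrac d2\ln2+O(\epsilon d).\end{aligned}$$
The third line uses (F2) conditionally on $Y_{J\cup J'}$. The last uses (7) and Lemma 3. Applying (F3) on the dyadic intervals of $[2^\ell,2^{2\ell}]$ gives the first part of (10).

For the second part, apply Lemma 4 to $P_J$ and $P_{J'}$. For fixed $(a,b)$, the average of $\operatorname{tr}\Lambda$ is a number in $[0,2d]$. The averages of $\delta_1$ and $\delta_2$ are twice its mean increments under the shifts $(1,0)$ and $(1,1)$ of $(a,b)$. Each shift changes the law of $(a,b)$ by $O(1/\ell)$ in total variation. Both averages are thus $O(d/\ell)$, which proves (10).

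We now pass to single devices. Let $2^{-\ell}\le r\le2^\ell$ and $n=\lfloor\tau/r\rfloor$. Then $1\le n\le j$ and $nr\ge\tau/2$. Choose $n$ devices of $J$ uniformly, and observe each of their vectors $P_m$ in independent noise of variance $r$. Reveal the other vectors exactly. From these data one can simulate $P_J+\sqrt\tau Z$. More information decreases the expected conditional covariance, so
$$\frac1j\sum_{m\in J}\Lambda_m(r)\preceq2\Lambda\qquad(2^{-\ell}\le r\le2^\ell).\tag{11}$$

Take $r=\epsilon^{-1/2}$ and $V=P_k+\sqrt rZ$, and write
$$\mathbb E[P_kX_k^{\mathsf T}]=\mathbb E\big[(P_k-\mathbb E[P_k\mid V])X_k^{\mathsf T}\big]+\mathbb E\big[P_k\,\mathbb E[X_k\mid V]^{\mathsf T}\big].$$
For any random vectors, $\|\mathbb EUW^{\mathsf T}\|_*^2\le\mathbb E|U|^2\,\mathbb E|W|^2$. Together with (F1) and (F2), this gives
$$\big\|Q^{1/2}\mathbb E[P_kX_k^{\mathsf T}]\big\|_*\le\sqrt{rd\operatorname{tr}(Q\Lambda_k(r))}+\mathbb E|P_k|^2/\sqrt r .$$
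By (10), (11) and Lemma 3, the average is $O(\epsilon^{1/4}d)$. Also, $\|\mathbb E[g_kX_k^{\mathsf T}]-\mathrm{Id}\|_*\le d\sqrt{D_k}$. Averaging over $k\in J$ inside the norm yields
$$\operatorname{av}\Big\|Q^{1/2}\binom{B_J}{\mathrm{Id}}\Big\|_*=O(\epsilon^{1/4}d).$$

Write $\binom{B_J}{\mathrm{Id}}=UR$, where $U$ has orthonormal columns and $R\succeq\mathrm{Id}$. Let $\Pi=\mathrm{Id}-UU^{\mathsf T}$. This is the projection onto the orthogonal complement of the graph $\{(B_Jx,x)\}$. Since $\|Q^{1/2}U\|\le1$,
$$\operatorname{tr}(QUU^{\mathsf T})\le\|Q^{1/2}U\|_*\le\|Q^{1/2}UR\|_* .$$
Finally, $\operatorname{tr}(\Pi\Lambda)=\operatorname{tr}\Lambda-d+\operatorname{tr}(QUU^{\mathsf T})$. By (10) and (11),
$$\operatorname{av}\operatorname{tr}(\Pi\Lambda_k(r))=O(\epsilon^{1/4}d)\qquad(2^{-\ell}\le r\le2^\ell).\tag{12}$$

### D. Selecting One Device

Let $\Omega$ be the orthogonal projection that removes the top $\lfloor\alpha d\rfloor$ left singular directions of $B_J$, and put $B=\Omega B_J$. Since $\|B_J\|_F^2\le d/4$, we have $\|B\|^2\le1/(4\alpha)$. If $n_J\le\alpha d$, the Eckart–Young theorem also gives $\|B\|_F^2\le\beta^2d$. Define
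$$N=s_k-Bg_k,\qquad V_r=(g_k+\sqrt rZ,\ N+\sqrt rZ'),\qquad\mu(r)=\frac{\mathbb E|N-\mathbb E[N\mid V_r]|^2}{rd}.$$

We bound $\mu(r)$ by estimating the two parts of $N$ separately.

- The part $(\mathrm{Id}-\Omega)N$ can be read from $V_r$ with mean squared error at most $\alpha rd$.
- The part $\Omega N$ equals $[\Omega,-B]\Pi P_k$, because $[\Omega,-B]$ vanishes on the graph of $B_J$. This matrix has norm at most $\alpha^{-1/2}$. The linear map $(g_k,N)\mapsto P_k$ also has norm at most $\alpha^{-1/2}$, so $P_k+\sqrt{r/\alpha}\,Z$ can be simulated from $V_r$.

Hence $\mu(r)\le\alpha+\alpha^{-2}\operatorname{tr}(\Pi\Lambda_k(r/\alpha))/d$, and (12) gives
$$\operatorname{av}\mu(r)\le2\alpha\qquad(2^{-\ell}\le r/\alpha\le2^\ell).\tag{13}$$
This range contains $r=L$. In case (ii), it contains all of $[r_0,L]$, where $r_0=L^4/M^2$, because then $2^\ell\ge M^2$.

Consider the nonnegative variables $D_k$, $n_J$ and $\mu(L)$. In case (ii), consider also $\mu(r_0)$ and $\int_{r_0}^L\mu(r)\,dr/r$. Divide each by the bound on its average from Lemma 3, (8) or (13). For some outcome, the first ratio plus $1/L$ times the sum of the others is at most $1+4/L$. Each of the other ratios is then at most $2L$. For this outcome,
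$$D_k\le(1+4/L)D,\qquad\|B\|_F^2\le\beta^2d,\qquad\mu(L)\le4L^{-9}.\tag{14}$$
In case (ii), we also have
$$\mu(r_0)\le4L^{-9},\qquad\int_{r_0}^L\mu(r)\frac{dr}r\le8L\alpha\ln M=o(1).\tag{15}$$

Fix this outcome, and write $X,S,s,g$ for the variables of device $k$. Then $\mathbb E|B(X-g)|^2\le dD_k/(4\alpha)\le L^{-8}d$. By the triangle inequality, $\mathbb E|N|^2\le d$ and $\mathbb E|g|^2\le(1+o(1))d$.

### E. Proof of Part (i)

Let $U$ now denote an independent uniform vector in $[-\frac12,\frac12]^d$. By (14), the vector
$$y=s-\mathbb E[N\mid V_L]+U/M$$
satisfies $\mathbb E|y-BX|^2=O(L^{-8}d)$. Put $\Sigma=2\pi eM^2D_k\,\mathbb E[yy^{\mathsf T}]$.

By (F2), $I(S;V_L)=o(d)$. Since $g$ is a function of $S$, (F1) and the Gaussian maximum-entropy bound give
$$\frac d2\ln\frac1{D_k}\le H(S)=I(S;V_L)+h(S+U\mid V_L)\le o(d)+\frac12\ln\det(\Sigma/D_k).$$
Consequently,
$$\ln\det\Sigma\ge-o(d),\qquad\operatorname{tr}\Sigma\le(1+o(1))\,2\pi eM^2D_k\beta^2d.\tag{16}$$
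The arithmetic–geometric mean inequality yields $2\pi eM^2D_k\beta^2\ge1-o(1)$. Since $\beta^2\sim1/(8L)$ and $D_k\le(1+o(1))D$, part (i) follows.

### F. Proof of Part (ii)

*Few singular values are small.* Let $F$ be the span of the left singular vectors of $B$ with singular value below $1/L$, and let $\Pi_F$ be the projection onto it. Since $M^2D_k\le2L$, we have $\operatorname{tr}\Sigma=O(d)$ and $\operatorname{tr}(\Pi_F\Sigma)=O(d/L)$.

Stretching $F$ by the factor $\sqrt L$ keeps the trace of $\Sigma$ of order $d$ and multiplies its determinant by $L^{\dim F}$. The inequality $\ln\det\le\operatorname{tr}$ and (16) then give
$$\dim F=O(d/\ln L).\tag{17}$$

*The posterior of $X$ is nearly Gaussian.* Write $V_{r_0}=(W,W')$ and $\hat N=\mathbb E[N\mid W,W']$. For $r\ge r_0$, one can simulate $V_r$ from $(W,N+\sqrt rZ')$. The conditional form of (F3), together with (15), therefore gives
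$$I(X;W'\mid W)\le\frac d2\int_{r_0}^L\mu(r)\frac{dr}r+\frac{\mathbb E|N|^2}{2L}=o(d).$$
Since $\mathbb E|X-W|^2=(D_k+r_0)d$, direct calculation yields
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid W,W')\,\big\|\,\mathcal N(W,r_0\mathrm{Id})\big)=I(X;W,W')+\frac d2\ln r_0+\frac{dD_k}{2r_0}=o(d).\tag{18}$$
The last step uses (F2) for $I(X;W)$, together with $r_0\to0$ and $D_k/r_0\le2L^{-3}$.

*The residue is nearly uniform.* Put $\rho=\sqrt{\ln L}$ and take an independent $\zeta_1\sim\mathcal N(0,\rho\Pi_F)$. By (17), $\mathbb E|\zeta_1|^2=o(d)$. Define
$$\Theta=M(BX+\hat N)+\mathbb ES+\zeta_1 .$$
Suppose that the conditional law of $X$ were the Gaussian in (18). Then $\Theta$ would be conditionally Gaussian, with covariance $L^4BB^{\mathsf T}+\rho\Pi_F\succeq\rho\,\mathrm{Id}$. Its density modulo $\mathbb Z^d$ would be at most
$$\Big(\sum_{m\in\mathbb Z}e^{-2\pi^2\rho m^2}\Big)^d=e^{o(d)}.$$
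By (18) and data processing, the actual law of $\Theta\bmod\mathbb Z^d$ therefore has relative entropy $o(d)$ from the uniform law.

Marton's inequality [23] states that a law with relative entropy $\kappa$ from a $d$-fold product law can be coupled to it so that at most $\sqrt{d\kappa/2}$ coordinates differ in expectation. So there is a vector $\zeta_2$, with $\mathbb E|\zeta_2|^2=o(d)$, such that $\Theta+\zeta_2$ is exactly uniform modulo $\mathbb Z^d$.

*Applying Lemma 5.* The vector $S=M(Bg+N)+\mathbb ES$ has integer coordinates. Subtracting it from $\Theta+\zeta_2$ shows that $MB(X-g)+\zeta$ is uniform modulo $\mathbb Z^d$, where
$$\zeta=M(\hat N-N)+\zeta_1+\zeta_2 .$$
By (15), $M^2\mathbb E|\hat N-N|^2=L^4\mu(r_0)d=o(d)$. Thus $\mathbb E|\zeta|^2=o(d)$.

Fix $\theta>0$. Apply Lemma 5 to the matrix $[MB,\ \theta M\beta\,\mathrm{Id}]$ and the vector $(X-g,\ \zeta/(\theta M\beta))$. By (14),
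$$dD_k+\frac{o(d)}{\theta^2M^2\beta^2}\ge\frac d{12(1+\theta^2)M^2\beta^2}.$$
Let $L\to\infty$ and then $\theta\to0$. Since $\beta^2\sim1/(8L)$ and $D_k\le(1+o(1))D$, we obtain $M^2D\ge(\frac23-o(1))L$. ∎
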